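# Distributed Event-Triggered Bandit Convex Optimization: Broadcasts Are Needed Only When the Disagreement Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggering is meant to make agents communicate only when the data require it. This paper proves such a guarantee for distributed convex optimization with two-point bandit feedback and time-varying constraints. Against every adaptive adversary, the proposed algorithm has $\tilde O(\sqrt T)$ static network regret and $\tilde O(\sqrt T)$ network cumulative constraint violation. Each agent broadcasts $\tilde O(K)$ times, where $K$ is the number of periods during which the *differences* between the local losses and the global loss are approximately stationary. The algorithm does not know $K$, and the global loss and the constraints may change arbitrarily within a period. The number of broadcasts is always $\tilde O(\sqrt T)$, and it is polylogarithmic when the differences are independent and identically distributed. We show that $\Omega(K)$ broadcasts are necessary, and that time-triggered algorithms need $\tilde\Omega(\sqrt T)$ broadcasts even when $K\le3$.

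## I. INTRODUCTION

In bandit convex optimization, a learner repeatedly chooses a decision and sees only a few values of an unknown convex loss [2]. Two values per round suffice for $O(\sqrt T)$ regret [3]. If the adversary also chooses inequality constraints, their cumulative violation is a second performance metric. A single learner with gradient feedback can combine $O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ violation [4]. Smaller violation is possible at the price of larger regret [5] or in low dimension [6].

In the distributed problem, each agent observes only its own functions, but its decision is evaluated on those of all agents. The authors of [7] obtain $O(\sqrt T)$ network regret and $O(T^{3/4})$ violation, and the authors of [8] obtain $O(\sqrt T)$ for both metrics in a related coupled model. These algorithms communicate in every round. Event-triggered communication is studied in [9] without inequality constraints, and by Zhang et al. [1] with time-varying constraints and two-point feedback. Their theorems bound the harm caused by a triggering threshold. They do not bound the number of triggers.

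Most known communication bounds are fixed before the data are seen. With $M$ scheduled communication rounds, some agent can be forced to have regret $\Omega(T/\sqrt M)$ [10]. For a single learner that sees entire functions and changes its decision $M$ times, the regret is $\Theta(T/\sqrt M)$ against adaptive adversaries [11] and $\tilde O(\sqrt T+T/M)$ against oblivious ones [12], [13]. Infrequent updates also suffice for stochastic data [12], [14], but those regret guarantees rely on the stochastic assumption. Closest in aim is [15], which bounds communication in terms of the loss incurred. There, each learner is charged only on its own examples.

This paper asks which property of the data forces agents to communicate when the regret must be small on *all* data. It makes three contributions.

- We introduce an index $K_\Delta$ that counts changes in the disagreement among agents, up to a tolerance $\Delta$. We give an algorithm with network regret $\tilde O(\Delta+\sqrt T)$, violation $\tilde O(\sqrt T)$, and $\tilde O(K_\Delta)$ broadcasts (Theorem 1). Explicit counts follow for worst-case, stochastic, switching, corrupted and drifting data (Corollaries 1 and 2).
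- We prove that the linear dependence on $K_\Delta$ is necessary, even with full information and unbounded messages. We also prove that data-independent schedules need polynomially many broadcasts on a class where event-triggering needs polylogarithmically many (Theorem 2).
- We show that the network regret used in [1], [7] is essential. Small regret for each individual agent can require a nearly linear number of broadcasts when $K_\Delta=1$ (Theorem 3).

To our knowledge, Theorem 1 is the first trigger bound for this problem that adapts to the data while keeping near-optimal regret in $T$ against every adversary. Table I places it among related results.

**TABLE I.** Dependence on $T$ for static comparators.

| Reference | Feedback | Regret | Violation | Communication |
|---|---|---|---|---|
| [7] | Two-point | $O(\sqrt T)$, network | $O(T^{3/4})$ | $T$ |
| [1] | Two-point | $O(\sqrt T)$, network | $O(T^{3/4})$ | No bound below $T$ |
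| [10] | Gradient | $O(T^{3/4})$, individual | Not considered | $O(\sqrt T)$, scheduled |
| [12], [13] | Full, oblivious | $\tilde O(\sqrt T)$, one learner | Not considered | $O(\sqrt T)$ switches |
| This paper | Two-point | $\tilde O(\sqrt T)$, network | $\tilde O(\sqrt T)$ | $\tilde O(K_{\sqrt T})$ |

Section II defines the problem and the index. Section III gives the algorithm and the theorems, Section IV works through an example, and Section V concludes. The Appendix contains the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B^p$ and $\mathbb S^p$ for the unit ball and sphere of $\mathbb R^p$, and $[\cdot]_+$ for the componentwise positive part. For a function $d$ on the decision set, $\operatorname{osc}(d)=\sup d-\inf d$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $\log T$ and in the parameters $n,p,B$ defined below.

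## II. PROBLEM FORMULATION AND MOTIVATION

There are $n\ge2$ agents, a decision set $\mathbb X\subset\mathbb R^p$, and $T\ge4$ rounds. Round $t$ has three steps.

1. The adversary chooses losses $f_{i,t}:\mathbb X\to\mathbb R$ and constraints $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$. It knows the whole past, including the agents' past random choices.
2. Using fresh randomness, agent $i$ selects $x_{i,t}\in\mathbb X$. It observes $f_{i,t}$ and $[g_{i,t}]_+$ there and at one more point of $\mathbb X$.
3. Each agent may broadcast a message to its out-neighbors in a directed graph $\mathcal G_t$.

Let $f_t=\frac1n\sum_if_{i,t}$, let $g_t$ stack the $g_{i,t}$, and let $\mathbb X^*=\{x\in\mathbb X:g_t(x)\le0\ \forall t\}$. Following [1], the metrics are

$$
\text{Net-Reg}=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathbb X^*}\sum_{t=1}^Tf_t(x),\qquad
\text{Net-CCV}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
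$$

The *individual regret* of agent $i$ is defined in the same way, without averaging over $i$.

**Assumption 1.** The set $\mathbb X$ is closed and convex, with $r\mathbb B^p\subseteq\mathbb X\subseteq\mathbb B^p$ for some $r>0$. The losses and the components of the constraints are convex. The maps $f_{i,t}$ and $g_{i,t}$ are 1-Lipschitz and bounded by 1 in norm. The set $\mathbb X^*$ is nonempty.

**Assumption 2.** The union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.

The agents know $\mathbb X$, $T$, $n$ and $B$. The unit constants are a normalization. We bound the losses themselves, whereas [1] bounds only their oscillation. Put $c_{i,t}=\|[g_{i,t}]_+\|$. This function is convex and 1-Lipschitz, takes values in $[0,1]$, and vanishes on $\mathbb X^*$.

**Definition 1.** Let $\Delta\ge0$. An interval $I\subseteq[T]$ is *$\Delta$-steady* if, for each agent $i$, there are a number $\lambda_i\in[-n,n]$ and a function $\phi_i:\mathbb X\to\mathbb R$ such that

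$$
\operatorname{osc}\Big(\sum_{t\in I'}(f_{i,t}-\lambda_if_t-\phi_i)\Big)\le\Delta\quad\text{for every subinterval }I'\subseteq I. \tag{1}
$$

The *disagreement index* $K_\Delta$ is the least number of $\Delta$-steady intervals that partition $[T]$.

The index depends on the realized losses and not on the constraints. With $\lambda_i=0$, condition (1) says that the local losses are stationary up to a cumulative error $\Delta$. With $\lambda_i=1$, it says this only about the differences $f_{i,t}-f_t$, and the global loss is unrestricted. We also have $K_0=1$ if one agent has arbitrary losses and the other agents' losses do not change.

Our goal is to make about $K_\Delta$ broadcasts without knowing the intervals, the $\lambda_i$ or the $\phi_i$.

## III. DISTRIBUTED FORECAST-TRIGGERED ALGORITHM WITH TWO-POINT BANDIT FEEDBACK

### A. Algorithm Description

Set $J=2p+1$, $D=(n-1)B$, $\delta=r/T$, $C_0=4\cdot10^5$, and

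$$
\begin{gathered}
\sigma=8Jp\sqrt{2T\log(10nJT)}+30JD,\qquad \theta=\frac1{32n},\qquad \beta=\frac{\theta^2}{32J},\qquad \kappa=\frac1{64C_0pJ},\\
\varepsilon=\frac{\beta\kappa}{2p\log T},\qquad \tau_k=8\Big(\frac\sigma\beta+\sqrt J\Delta\Big)(1+\varepsilon)^{k-1},\qquad \eta_k=\frac{\kappa}{\tau_k}.
\end{gathered}\tag{2}
$$

Time is divided into epochs. In epoch $k$, the agents share a convex function $\Phi_k$ and a convex body $\mathbb Y_k$. Let $\nu_k$ be the distribution on $\mathbb Y_k$ with density proportional to $e^{-\eta_k\Phi_k}$. If its mean is $\mu$ and its covariance is $\Sigma$, its $J$ *design points* are

$$
y_0=\mu,\qquad y_{\pm j}=\mu\pm\tfrac1{40}[\Sigma^{1/2}]_j\quad(j\in[p]), \tag{3}
$$

where $[\cdot]_j$ is the $j$th column. All decisions of the epoch are design points.

We index $\mathbb R^J$ by $a\in\{-p,\dots,p\}$. Let $\mathbf 1_a$ be a coordinate vector, $\mathbf 1$ the all-ones vector, and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$.

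Agent $i$ keeps four running sums over the epoch. The vector $s_i\in\mathbb R^J$ estimates its centered cumulative losses at the design points, and $G_{i,a}$ estimates the cumulative gradient at $y_a$. The sums $Q_{i,a}$ and $H_{i,a}$ estimate the cumulative value and gradient of $c_{i,t}$ at $y_a$. A bar denotes an average over agents. The agents also share a *forecast* $\hat s_i(\cdot)$ of each $s_i$. The *forecast error* $e_i(t)=s_i(t)-\hat s_i(t)$ always refers to the forecast currently in force.

---

**Algorithm 1**

**Input:** $\Delta\ge0$. **Initialize:** $k=1$, $\Phi_1=0$, $\mathbb Y_1=(1-1/T)\mathbb X$.

**Start of an epoch.** Compute (3). Set all sums and forecasts to zero, and let $t^-$ be the round preceding the epoch.

**In each round $t$, each agent $i$ does the following.**

1. Draw $u$ uniformly from $\mathbb S^p$, and independently draw $a$ from
$$\pi_{i,t}=\frac{\mathbf 1}J-\frac{e_i(t-1)}{4J\tau_k}.\tag{4}$$
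Play $x_{i,t}=y_a$, and query $y_a$ and $y_a+\delta u$.
2. With $w=1/\pi_{i,t}(a)$, update
$$
\begin{aligned}
s_i&\mathrel{+}=wf_{i,t}(y_a)\Pi\mathbf 1_a,& G_{i,a}&\mathrel{+}=\tfrac{wp}\delta\big(f_{i,t}(y_a+\delta u)-f_{i,t}(y_a)\big)u,\\
Q_{i,a}&\mathrel{+}=wc_{i,t}(y_a),& H_{i,a}&\mathrel{+}=\tfrac{wp}\delta\big(c_{i,t}(y_a+\delta u)-c_{i,t}(y_a)\big)u.
\end{aligned}
$$
3. **Event-triggering check.** If $D$ divides $t$ and round $t$ is not part of an exchange, store the four sums. Raise an alarm if $\|e_i(t)\|\ge\tau_k$ or $\max_aQ_{i,a}(t)\ge4\sigma$.

**Exchange after an alarm at time $t$.** In rounds $t+1,\dots,t+D$, every agent aware of the alarm broadcasts it. In the next $D$ rounds, every agent broadcasts all time-$t$ sums that it knows. Steps 1 and 2 continue meanwhile. After round $t+2D$, all agents apply one of two updates.

- **Ordinary alarm:** $\|\bar s(t)\|<\theta\tau_k$ and every $Q_{i,a}(t)<4\sigma$. With $z_i=s_i-\bar s$, install the forecasts
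$$\hat s_i(t')=z_i(t)+\frac{t'-t}{t-t^-}\big(z_i(t)-z_i(t^-)\big),\tag{5}$$
and then set $t^-=t$.
- **Closing alarm:** every other case. Put $\Phi_{k+1}=\Phi_k+\ell_k$, where
$$\ell_k(x)=\max_a\big\{[\bar s(t)]_a+\langle\bar G_a(t),x-y_a\rangle\big\}.\tag{6}$$
If some $Q_{i,a}(t)\ge4\sigma$, take the first such pair and set
$$\mathbb Y_{k+1}=\mathbb Y_k\cap\{x:\langle H_{i,a}(t),x-y_a\rangle\le0\}.\tag{7}$$
If there is no such pair, or (7) has zero volume, set $\mathbb Y_{k+1}=\mathbb Y_k$. Start epoch $k+1$.

---

The forecasts sum to zero, so the private errors $e_i$ average to $\bar s$. By (4), the agents therefore follow the trend of the *global* loss on average, although none of them observes it. An epoch in which $\bar s$ becomes large earns a gain proportional to $\tau_k$, which pays for a larger threshold in the next epoch.

The thresholds thus grow geometrically, whereas those of [1] are non-increasing. As a result there are only polylogarithmically many epochs. All further communication corrects forecasts of the disagreement.

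Zero-sum offsets and shared forecasts are ideas from distributed stream monitoring [16], [17]. Negative regret is used to pay for restarts in [18], [19]. The cut (7) is a center-of-gravity step [20], and the exponential-weights potential is handled as in [21].

### B. Performance Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\Delta\ge0$. For every adaptive adversary, with probability at least $1-1/T$, Algorithm 1 satisfies*

$$\text{Net-Reg}=O\big((p^{7/2}\Delta+n^2p^4\sigma)\log T\big)=\tilde O(\Delta+\sqrt T),\tag{8}$$

$$\text{Net-CCV}=O\big(n^3p^5\sigma\log^2T\big)=\tilde O(\sqrt T),\tag{9}$$

*and the number of broadcasts of each agent is*

$$O\big(nB\,(K_\Delta+n^2p^4\log^2T)\log T\big)=\tilde O(K_\Delta).\tag{10}$$

*Each message contains $O(np^2)$ real numbers. The constants in $O(\cdot)$ are absolute.*

*Proof.* See Appendix B. ∎

**Remark 1.** Bounds (8) and (9) do not depend on $K_\Delta$. A wrong forecast costs broadcasts, but these costs do not accumulate in the regret. Bound (9) also holds for each agent separately. Averaging over the failure event gives the same bounds in expectation, with $\mathbf E[K_\Delta]$ in (10).

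Every interval of length at most $\Delta/2$ is $\Delta$-steady, with $\lambda_i=0$ and $\phi_i=0$. This gives a worst-case bound.

**Corollary 1.** *For $\sqrt T\le\Delta\le T$ and every adaptive adversary, with probability at least $1-1/T$, Algorithm 1 has network regret $\tilde O(\Delta)$, violation $\tilde O(\sqrt T)$, and $\tilde O(T/\Delta)$ broadcasts.*

Next, suppose that the adversary randomizes. Let $m_{i,t}$ be the conditional mean of $f_{i,t}-f_t$ given the history before round $t$. For any bounded reference functions $\psi_{i,t}$ and any set $\mathcal S\subseteq[T-1]$ of change times, define the corruption and the drift by

$$
C=\sum_{t=1}^T\max_i\operatorname{osc}(m_{i,t}-\psi_{i,t}),\qquad V=\sum_{t\in[T-1]\setminus\mathcal S}\max_i\operatorname{osc}(\psi_{i,t+1}-\psi_{i,t}).
$$

**Corollary 2.** *There is an absolute constant $C_1$ with the following property. If $\Delta\ge C_1\sqrt{pT\log(nT)}$, then with probability at least $1-2/T$, bounds (8) and (9) hold and the number of broadcasts is*

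$$\tilde O\Big(1+|\mathcal S|+\frac C\Delta+\sqrt{\frac{VT}\Delta}\Big)\tag{11}$$

*simultaneously for all choices of $\psi$ and $\mathcal S$. In particular, it is $\tilde O(1)$ if $m_{i,t}$ does not depend on $t$.*

*Proof.* See Appendix C. ∎

The next two theorems concern two permanently connected agents, linear losses, and no inequality constraints. The algorithms may observe entire local losses, share randomness, and send messages of any size. Broadcasts are summed over both agents.

**Theorem 2.** *Let $\mathbb X=[-1,1]$ and $1\le R\le T/16$.*

*(i) Let $K\le T/(16R)$ be a positive integer. Suppose an algorithm has expected network regret at most $R$ on every fixed sequence with $K_0\le K+1$. Then on one such sequence it makes at least $K/6$ broadcasts in expectation.*

*(ii) Suppose the broadcast times of an algorithm depend only on its random coins, and its expected network regret is at most $R$ on every fixed sequence with $K_0\le3$. Then on every sequence it makes at least $\lfloor T/(16R)\rfloor/6$ broadcasts in expectation.*

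*Proof.* See Appendix D. ∎

**Remark 2.** Since $K_\Delta\le K_0$, part (i) shows that the dependence on $K_\Delta$ in (10) is optimal up to the hidden factors. The sequences in its proof can be described by $|\mathcal S|\le K$ alone, by $C=O(RK)$ alone, or by $V=O(RK^2/T)$ alone. Hence each of the three data-dependent terms in (11) is necessary until it reaches the worst-case level $T/\Delta$.

By part (ii), regret $\tilde O(\sqrt T)$ on data with two change points costs $\tilde\Omega(\sqrt T)$ broadcasts under any time-triggered schedule, even a random one. Algorithm 1 uses $\tilde O(1)$.

**Theorem 3.** *Consider adversaries with $f_{2,t}\equiv0$, so that $K_0=1$. Suppose an algorithm makes at most $M$ broadcasts in expectation against each of them, where $M$ is a positive integer.*

*(i) If $\mathbb X=[-1,1]$ and $32M^2\le T$, some fixed sequence gives agent 2 expected individual regret at least $T/(64M)$.*

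*(ii) If $\mathbb X=\mathbb B^2$ and $4M\le T$, some adaptive adversary gives agent 2 expected individual regret at least $T/(64\sqrt M)$.*

*(iii) If $\mathbb X=[-1,1]$ and $4M\le T$, some fixed sequence gives expected network regret at least $T/16$ against a moving comparator of path length at most $8M$.*

*Proof.* See Appendix E. ∎

**Remark 3.** In [1], upper bounds on network regret are compared with upper bounds on individual regret. Theorems 1 and 3 show that the two metrics have very different communication requirements. Against the same adversaries, $\tilde O(\sqrt T)$ regret takes $\tilde O(1)$ broadcasts for the first and $\tilde\Omega(T)$ for the second. Part (iii) shows that Theorem 1 cannot be extended to the dynamic comparators that [1] also treats.

## IV. ILLUSTRATIVE EXAMPLE

This example is analytical, and no simulation is reported. Let $\mathbb X=\mathbb B^p$, and let sensor $i$ have loss

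$$f_{i,t}(x)=\tfrac1{16}\|x-\vartheta_t-b_{i,t}-\zeta_{i,t}\|^2.$$

Here $\vartheta_t$ is a target moved by an adversary, $b_{i,t}$ is an unknown deterministic bias, and $\zeta_{i,t}$ is independent zero-mean noise. All three lie in $\mathbb B^p$. The constraints are arbitrary, subject to Assumption 1.

Up to an additive constant, $m_{i,t}(x)=-\frac18\langle b_{i,t}-\bar b_t,x\rangle$. The target does not appear. With the smallest $\Delta$ allowed by Corollary 2, regret and violation are $\tilde O(\sqrt T)$, and one parameter setting gives all of the following counts.

| Biases | Broadcasts |
|---|---|
| Constant | $\tilde O(1)$ |
| $S$ abrupt changes | $\tilde O(1+S)$ |
| Total drift $O(1)$ | $\tilde O(T^{1/4})$ |
| Arbitrary | $\tilde O(\sqrt T)$ |

## V. CONCLUSIONS

For static network regret, the number of broadcasts is governed by changes in the disagreement among agents. Arbitrary variation of the common loss and of the constraints adds only polylogarithmically many.

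The result concerns rates in $T$ and $K_\Delta$. Its constants and its powers of $n$ and $p$ are large, and the violation bound is not claimed to be optimal. We also do not charge for computing the mean and covariance of one log-concave density per epoch. Reducing these costs remains open.

## APPENDIX

### A. Useful Lemmas

**Lemma 1.** *Every exchange delivers all stored sums to all agents. Throughout epoch $k$,*

$$\bar e=\bar s,\qquad\|e_i\|\le2\tau_k,\qquad Q_{i,a}\le5\sigma,$$

*and $\pi_{i,t}$ is a probability vector with entries at least $1/(2J)$.*

*Proof.* Within any $B$ rounds, some edge leaves the set of agents that know a given item, unless all know it. So $D$ rounds of relaying inform everyone.

By (5), the forecasts sum to zero and lie in $\mathbf 1^\perp$. Hence $\bar e=\bar s$, and the entries of $\pi_{i,t}$ sum to one.

Suppose inductively that all sampling probabilities so far are at least $1/(2J)$. Then $s_i$ and $Q_{i,a}$ change by at most $2J$ per round, and every forecast has slope at most $4J$.

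Each round is at most $5D$ rounds after one of the following times: the start of the epoch, the ordinary alarm that defined the current forecast, or a later check without an alarm. At that time, the current forecast has error below $\tau_k$ and $Q_{i,a}<4\sigma$. In the second case, the error equals $\bar s$. Therefore $\|e_i\|\le\tau_k+30JD\le2\tau_k$ and $Q_{i,a}\le4\sigma+10JD\le5\sigma$. Equation (4) completes the induction. ∎

For a function $d$, let $d[y]=(d(y_a))_a\in\mathbb R^J$. For a convex 1-Lipschitz $d$ on $\mathbb X$, let $d^\delta$ be its average over balls of radius $\delta$. It is convex on $\mathbb Y_1$ and satisfies $d\le d^\delta\le d+\delta$ there. By [2, Lemma 1], $\frac p\delta(d(y+\delta u)-d(y))u$ has mean $\nabla d^\delta(y)$. Convexity gives

$$d(y)+\langle\nabla d^\delta(y),x-y\rangle\le d(x)+\delta\qquad(x,y\in\mathbb Y_1).\tag{12}$$

Let $v_t$ be the increment of $\bar s$ in round $t$. If this round belongs to epoch $k$, put

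$$\xi_t=\frac1n\sum_if_t(x_{i,t})-\frac1J\sum_af_t(y_a)+\frac{\langle\bar s(t-1),v_t\rangle}{4J\tau_k}.$$

**Lemma 2.** *With probability at least $1-1/T$, the following holds for every interval $I$ contained in an epoch and all $i,a$. The increments of $s_i$, $G_{i,a}$, $Q_{i,a}$ and $H_{i,a}$ over $I$ are within $\sigma$ of*

$$\sum_{t\in I}\Pi f_{i,t}[y],\qquad\sum_{t\in I}\nabla f_{i,t}^\delta(y_a),\qquad\sum_{t\in I}c_{i,t}(y_a),\qquad\sum_{t\in I}\nabla c_{i,t}^\delta(y_a),$$

*respectively, and $|\sum_{t\in I}\xi_t|\le\sigma$.*

*Proof.* Condition on the past and on the functions of round $t$. The four estimates are then unbiased. By Lemma 1, $\bar\pi_t=\mathbf 1/J-\bar s(t-1)/(4J\tau_k)$. Since $v_t$ has mean $\Pi f_t[y]$ and $\bar s\perp\mathbf 1$, the variable $\xi_t$ has mean zero.

Summing the estimation errors and the $\xi_t$ over the whole horizon gives at most $5nJ$ martingales. Their increments have norm at most $b=4Jp$. By [23, Theorem 3.5], such a Euclidean martingale reaches norm $\rho$ within $T$ steps with probability at most $2e^{-\rho^2/(2Tb^2)}$. Take $\rho=\sigma/2$ and a union bound. Each interval sum is a difference of two prefix sums. ∎

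Call the event of Lemma 2 $\mathcal E$.

The next lemma uses standard facts from [22, Section 5]. Marginals of log-concave distributions are log-concave. A real log-concave variable $\zeta$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathbf P(\zeta\ge0)\ge1/e$ and $\mathbf P(|\zeta|>u)\le e^{1-u}$.

**Lemma 3.** *Let $\nu$ have a log-concave density on a convex body, and define its design points by (3).*

*(i) Every closed halfspace containing a design point has measure at least $1/4$. In particular, the design points belong to the body.*

*(ii) Let $\ell:\mathbb R^p\to\mathbb R$ be convex, with $\sum_a\ell(y_a)\ge0$ and $\max_a|\ell(y_a)|\le A$. If $\eta>0$ and $C_0p\eta^2A^2\le1$, then*

$$\log\mathbf E_\nu e^{-\eta\ell}\le C_0p\eta^2A^2.$$

*Proof.* After an affine change of variables, $\mu=0$ and $\Sigma=I$. A closed halfspace containing a point of norm at most $1/10$ has measure at least $1/e-1/10>1/4$. This proves (i), since a point outside the body could be strictly separated from it.

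For (ii), take a subgradient $g$ of $\ell$ at 0. The subgradient inequality at $y_{\pm j}$ gives $|g_j|\le80A$. The function $q(x)=\ell(x)-\ell(0)-\langle g,x\rangle$ is convex and nonnegative, and $q(y_j)+q(y_{-j})\le4A$.

Let $y_*$ maximize $q$ among the design points, put $q_*=q(y_*)\le4A$, and take a subgradient $b$ of $q$ at $y_*$. Since $q(0)=0$, we have $\langle b,y_*\rangle\ge q_*$. On the set $\mathcal H=\{x:\langle b,x-4y_*\rangle\ge0\}$,

$$q(x)\ge q_*+\langle b,x-y_*\rangle\ge4q_*.$$

Moreover, $\nu(\mathcal H)\ge1/4$ because $\|4y_*\|\le1/10$. Therefore

$$\ell(x)\ge W(x):=\ell(0)+\langle g,x\rangle+4q_*1\{x\in\mathcal H\},\qquad\mathbf EW\ge\ell(0)+q_*\ge\frac1J\sum_a\ell(y_a)\ge0.$$

We also have $\eta|W|\le\rho(1+|\zeta|)$, where $\rho=80\eta A\sqrt p\le1/2$ and $\zeta$ is a log-concave variable with mean 0 and variance 1. The inequality $e^{-u}\le1-u+u^2e^{|u|}/2$ and the tail bound give

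$$\mathbf Ee^{-\eta W}\le1+\frac{\rho^2}2\int_0^\infty(2+u)^2e^{1-u/2}\,du=1+20e\rho^2\le1+C_0p\eta^2A^2.\qquad∎$$

Let $N$ be the number of epochs. For $k<N$, let $t_k$ be the time of the closing alarm. For the last epoch, put $t_N=T$ and $\mathbb Y_{N+1}=\mathbb Y_N$, and define $\ell_N$ by (6) at time $T$. Put $h_k=\|\bar s(t_k)\|$, so that $h_k\le2\tau_k$.

Let $x^*\in\mathbb X^*$ be a best comparator, and let $R_k$ be the network regret against it over all rounds of epoch $k$. Define

$$\mathbb Y^\circ=(1-1/T)\big((1-1/T)x^*+\mathbb X/T\big)\subseteq\mathbb Y_1.$$

This set has volume $T^{-p}\operatorname{vol}(\mathbb Y_1)$, and its points are within $3/T$ of $x^*$. Finally, put

$$\Lambda_k=\frac1{\eta_k}\log\int_{\mathbb Y_{k+1}}e^{-\eta_k\ell_k}\,d\nu_k.$$

**Lemma 4.** *On $\mathcal E$, we have $\mathbb Y^\circ\subseteq\mathbb Y_{N+1}$, and for every $x\in\mathbb Y^\circ$,*

$$R_k+\ell_k(x)+\Lambda_k\le\begin{cases}-\beta\tau_k,&k<N,\\8\sigma,&k=N.\end{cases}\tag{13}$$

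*Proof.* Let $I$ consist of the rounds of epoch $k$ up to $t_k$. Put $F=\sum_{t\in I}f_t$ and $F_{\rm av}=\frac1J\sum_aF(y_a)$. Note that $\delta T\le1$ and $\sigma>4D\ge4$.

*Step 1: the cut.* Suppose $Q_{i,a}(t_k)\ge4\sigma$. Then $\sum_Ic_{i,t}(y_a)\ge3\sigma$, whereas $\sum_Ic_{i,t}(x)\le3$ for $x\in\mathbb Y^\circ$. By (12) and $\|x-y_a\|\le2$,

$$\langle H_{i,a}(t_k),x-y_a\rangle\le3+1-3\sigma+2\sigma<0.$$

So $H_{i,a}(t_k)\neq0$, and every cut keeps $\mathbb Y^\circ$. By induction, no cut is skipped for having zero volume. Lemma 3(i) gives $\nu_k(\mathbb Y_{k+1})\le3/4$ whenever a cut is made.

*Step 2: the model.* By (12) and Lemma 2,

$$\ell_k(x)\le F(x)-F_{\rm av}+3\sigma+1\qquad(x\in\mathbb Y_1).\tag{14}$$

In particular, $[\bar s(t_k)]_a\le\ell_k(y_a)\le[\bar s(t_k)]_a+5\sigma$. The entries of $\bar s$ sum to zero, so Lemma 3(ii) applies with $A=h_k+5\sigma\le3\tau_k$ and $\eta=2\eta_k$. Its size condition holds because $36C_0p\kappa^2\le1$. By the Cauchy–Schwarz inequality,

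$$
\Lambda_k\le\frac{\log\nu_k(\mathbb Y_{k+1})}{2\eta_k}+\frac{(h_k+5\sigma)^2}{32J\tau_k}
\le\frac{\log\nu_k(\mathbb Y_{k+1})}{2\eta_k}+\frac{h_k^2}{16J\tau_k}+\sigma.\tag{15}
$$

*Step 3: the gain.* We have $2\sum_I\langle\bar s(t-1),v_t\rangle=h_k^2-\sum_I\|v_t\|^2$ and $\|v_t\|\le2J$. The bound on $\sum_I\xi_t$ gives

$$\frac1n\sum_i\sum_{t\in I}f_t(x_{i,t})\le F_{\rm av}-\frac{h_k^2}{8J\tau_k}+\frac{JT}{2\tau_k}+\sigma.$$

Here $JT/(2\tau_k)\le\sigma$. The at most $2D$ remaining rounds of the epoch add at most $4D\le\sigma$ to $R_k$. For $x\in\mathbb Y^\circ$, combine (14) with $F(x)\le F(x^*)+3$ to obtain

$$R_k+\ell_k(x)\le-\frac{h_k^2}{8J\tau_k}+7\sigma.$$

Adding (15) yields

$$R_k+\ell_k(x)+\Lambda_k\le\frac{\tau_k}{2\kappa}\log\nu_k(\mathbb Y_{k+1})-\frac{h_k^2}{16J\tau_k}+8\sigma.$$

The first two terms on the right are nonpositive, which settles $k=N$. If $k<N$, either a cut is made or $h_k\ge\theta\tau_k$. The corresponding term is then at most $-2\beta\tau_k$. Since $8\sigma\le\beta\tau_k$, (13) follows. ∎

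### B. Proof of Theorem 1

We work on $\mathcal E$. The rest of the argument is deterministic, so it applies to the realized $x^*$ and $K_\Delta$.

**(i) Regret.** Define

$$\Psi_k(\eta)=\frac1\eta\log\Big(\frac1{\operatorname{vol}(\mathbb Y_1)}\int_{\mathbb Y_k}e^{-\eta\Phi_k(x)}dx\Big).$$

This is the logarithm of a power mean, so it is nondecreasing in $\eta$. Also, $\Psi_1=0$ and $\Psi_{k+1}(\eta_k)=\Psi_k(\eta_k)+\Lambda_k$. Since $\eta_k$ decreases and $\mathbb Y^\circ\subseteq\mathbb Y_{N+1}$,

$$\sum_{k=1}^N\Lambda_k\ge\Psi_{N+1}(\eta_N)\ge-\max_{\mathbb Y^\circ}\Phi_{N+1}-\frac{p\log T}{\eta_N},$$

where $\Phi_{N+1}=\sum_{k\le N}\ell_k$. Sum (13) at a point attaining this maximum. Using $p\log T/\kappa=\beta/(2\varepsilon)$ and $\sum_{k<N}\tau_k=(\tau_N-\tau_1)/\varepsilon$, we get

$$\text{Net-Reg}\le\frac\beta\varepsilon\Big(\tau_1-\frac{\tau_N}2\Big)+8\sigma.\tag{16}$$

Since $\tau_N\ge\tau_1$, this proves (8).

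**(ii) Number of epochs.** The regret is at least $-2T$, and $2\varepsilon/\beta\le1$. So (16) gives $\tau_N\le2\tau_1+2T+8\sigma\le T\tau_1$. Hence

$$N\le1+\frac{2\log T}\varepsilon=O(n^2p^4\log^2T).\tag{17}$$

**(iii) Violation.** By Lemmas 1 and 2, the sum of $c_{j,t}(y_a)$ over any epoch is at most $6\sigma$. Every decision is a design point, so

$$\|[g_t(x_{i,t})]_+\|\le\sum_{j}\sum_ac_{j,t}(y_a).$$

The cumulative violation of each agent is thus at most $6nJ\sigma N$. This proves (9).

**(iv) Broadcasts.** Fix an epoch $k$ and a $\Delta$-steady interval, with witnesses $\lambda_i,\phi_i$. Let $t<t'$ be ordinary alarms in their intersection, and put $I=(t,t']$. Write $s_i(I)$, $\bar s(I)$ and $z_i(I)$ for increments over $I$. Then

$$
\begin{aligned}
z_i(I)-|I|\,\Pi\phi_i[y]={}&\Big(s_i(I)-\sum_{u\in I}\Pi f_{i,u}[y]\Big)+\Pi\sum_{u\in I}(f_{i,u}-\lambda_if_u-\phi_i)[y]\\
&+\lambda_i\Big(\sum_{u\in I}\Pi f_u[y]-\bar s(I)\Big)+(\lambda_i-1)\bar s(I).
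\end{aligned}
$$

Both alarms are ordinary, so $\|\bar s(I)\|\le2\theta\tau_k$. By Lemma 2 and (1),

$$\big\|z_i(I)-|I|\,\Pi\phi_i[y]\big\|\le(n+1)\sigma+\sqrt J\Delta+2(n+1)\theta\tau_k\le\tau_k/4.\tag{18}$$

Now take three consecutive ordinary alarms $t<t'<t''$ in the intersection, and put $\rho=(t''-t')/(t'-t)$. By (5),

$$e_i(t'')=\bar s(t'')+z_i\big((t',t'']\big)-\rho\,z_i\big((t,t']\big).$$

The terms involving $\phi_i$ cancel when (18) is applied to both increments. Thus $\|e_i(t'')\|\le(2+\rho)\tau_k/4$ for every $i$. Some agent raised the ordinary alarm at $t''$, so its error is at least $\tau_k$. It follows that $\rho\ge2$.

The gaps between ordinary alarms therefore at least double, and the intersection contains at most $2+\log_2T$ of them. The epochs and an optimal steady partition have at most $N+K_\Delta$ nonempty intersections. There are at most $N$ closing alarms, and each exchange costs an agent at most $2D$ broadcasts. The total per agent is at most

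$$2D\big[N+(N+K_\Delta)(2+\log_2T)\big].$$

With (17), this proves (10). One agent's sums consist of $O(p^2)$ numbers, which gives the message size. ∎

### C. Proof of Corollary 2

The functions $f_{i,t}-f_t-m_{i,t}$ are martingale differences, bounded by 4 and 4-Lipschitz. Apply the martingale inequality used in Lemma 2 on a $(1/T)$-net of $\mathbb X$ with at most $(3T)^p$ points. If $C_1$ is large enough, then with probability at least $1-1/T$, all their interval sums have oscillation at most $\Delta/3$.

For a positive integer $L$, cut $[T]$ in four ways:

- Cut after each time in $\mathcal S$.
- Cut after every $L$ rounds.
- Cut between $t$ and $t+1$ whenever the running sum defining $V$ reaches a new positive multiple of $\Delta/(3L)$.
- Isolate each round at which the running sum defining $C$ reaches a new positive multiple of $\Delta/3$.

Single rounds are steady. On any other piece, take $\lambda_i=1$ and let $\phi_i$ be the first $\psi_{i,t}$ of the piece. Noise, corruption and drift each contribute at most $\Delta/3$ to (1). Hence

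$$K_\Delta\le1+|\mathcal S|+T/L+3VL/\Delta+6C/\Delta.$$

Take $L=T$ if $V=0$, and $L=\lceil\sqrt{T\Delta/V}\rceil$ if $0<V\le T\Delta$. If $V>T\Delta$, use $K_\Delta\le T$. Theorem 1 now gives (11). ∎

### D. Proof of Theorem 2

We use the rectangle argument of communication complexity [24].

**(i)** Let $L=\lfloor T/K\rfloor$ and $\alpha=8R/L\le1$. Form $K$ blocks of length $L$, followed by zero losses. In block $k$, let

$$f_{1,t}(x)=\alpha u_kx,\qquad f_{2,t}(x)=-\alpha v_kx,\qquad u_k,v_k\in\{-1,0,1\}.$$

Every such sequence has $K_0\le K+1$. Under the *reference distribution*, the $u_k$ are independent and uniform, and $v_k=u_k$. The global loss is then zero. Let $b_k$ be the probability of a broadcast in block $k$ under this distribution.

Fix $k$, and condition on the coins and the earlier reference blocks. Let $\mathcal Q$ be the event that none of the three inputs $(u,u)$ in block $k$ causes a broadcast in that block. Then $\mathbf P(\mathcal Q)\ge1-3b_k$. On $\mathcal Q$, no input $(u,v)$ causes a broadcast either. Indeed, the first agent to broadcast would have the same view under $(u,u)$ or $(v,v)$.

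Let $A_1(u),A_2(v)\in[-1,1]$ be the agents' average decisions in the silent block. Use input $(u,v)$ in block $k$ and zero losses afterwards. On $\mathcal Q$, the network regret is

$$\frac{\alpha L}2\Big(|u-v|+(u-v)\frac{A_1(u)+A_2(v)}2\Big).$$

Sum the expression in parentheses over $(u,v)=(1,0),(0,1),(0,-1),(-1,0)$. The result is

$$4+\tfrac12\big(A_1(1)-A_1(-1)+A_2(-1)-A_2(1)\big)\ge2.$$

So on $\mathcal Q$, the average regret over these four inputs is at least $\alpha L/4=2R$. Off $\mathcal Q$, the regret is nonnegative, because all nonzero global losses are the same function.

It follows that $R\ge2R(1-3b_k)$, or $b_k\ge1/6$. Summing over $k$, some reference sequence causes at least $K/6$ broadcasts in expectation.

**(ii)** Take $K=\lfloor T/(16R)\rfloor$, and repeat the argument with zero losses before block $k$. The test sequences now have $K_0\le3$. The probability $b_k$ does not depend on the data, so $b_k\ge1/6$ holds for every $k$ on every sequence. ∎

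### E. Proof of Theorem 3

Giving one agent no local information follows [10], and the orthogonal increments in (ii) follow [11].

Form $K$ blocks of length $L=\lfloor T/K\rfloor\ge T/(2K)$, followed by zero losses. Draw independent uniform signs $u_k$, and let $b_k$ be the probability of a broadcast in block $k$. Then $\sum_kb_k\le M$. With probability at least $1-2b_k$ over the coins and the earlier blocks, neither value of $u_k$ causes a broadcast in block $k$. On this event, agent 2's view in the block does not depend on $u_k$.

**(i)** Take $K=32M^2$ and $f_{1,t}(x)=u_kx$, so that $f_t(x)=u_kx/2$. Agent 2's expected loss in block $k$ is at least $-Lb_k$. By Khintchine's inequality, the best fixed point has expected loss

$$-\frac L2\,\mathbf E\Big|\sum_ku_k\Big|\le-\frac L2\sqrt{K/2}=-2ML.$$

The expected regret is at least $ML\ge T/(64M)$, and some fixed choice of signs attains this bound.

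**(ii)** Take $K=4M$. Let $W_k$ be the sum of agent 1's loss gradients before block $k$, and choose a unit vector $w_k\perp W_k$. Let $\chi_t$ be the conditional mean of $x_{2,t}$ given the past. It is a function of agent 2's view. In block $k$, set

$$f_{1,t}(x)=u_k\langle w_k,x\rangle\cdot1\{u_k\langle w_k,\chi_t\rangle\ge0\}.$$

Agent 2's expected loss is nonnegative in every round.

Let $N_k$ count the nonzero losses in block $k$. If neither sign causes a broadcast, the $\chi_t$ are the same for both signs, so the two values of $N_k$ sum to at least $L$. Hence $\mathbf EN_k^2\ge(1-2b_k)L^2/4$.

By orthogonality, $\|W_{K+1}\|^2=\sum_kN_k^2$. This quantity is at most $KL^2$ and has mean at least $KL^2/8$. Therefore $\mathbf E\|W_{K+1}\|\ge L\sqrt K/8$. The best fixed point has loss $-\|W_{K+1}\|/2$, so the expected regret is at least $L\sqrt K/16\ge T/(64\sqrt M)$.

**(iii)** Use the losses of (i) with $K=4M$, and the comparator $-u_k$ in block $k$. Its path length is at most $8M$. It minimizes every loss, so agent 1's regret is nonnegative. Agent 2's expected regret is at least $KL/2-ML=KL/4$. The expected network regret is thus at least $KL/8\ge T/16$, and some fixed choice of signs attains this bound. ∎
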